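\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbf F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Linear Positivity Certificates]{Linear Positivity Certificates and a Berstel--Soittola Theorem for P-finite Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many proofs of positivity for P-finite sequences establish finitely many linear inequalities between consecutive terms by simultaneous induction. We determine which non-negative sequences have such a proof, when the coefficients of the inequalities are algebraic functions of the index. They are exactly the interlacings of sequences that are ultimately zero or are generic solutions of a recurrence with a dominant asymptotic exponent. The order and the multiplicities of the eigenvalues are arbitrary. Rational functions suffice as coefficients when the growth of these sequences involves no factor $\exp(cn^\gamma)$ with $0<\gamma<1$, but not in general. The same criterion describes the sequences computed by subtraction-free systems of recurrences, which extends the theorem of Berstel and Soittola beyond constant coefficients.
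\end{abstract}
\maketitle

\section{Introduction}
A real sequence $(u_n)$ is \emph{P-finite} when it obeys a relation
\begin{equation}\label{rec}
p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n
\end{equation}
with polynomials $p_i$ such that $p_0p_d\neq0$. The statement $u_n\ge0$ is rarely inductive as it stands, but it may become so once other linear inequalities are added to it. Consider the sequence given by $s_0=1$, $s_1=12$ and
\[2(n+2)^2s_{n+2}=(81n^2+243n+186)s_{n+1}-81(3n+2)(3n+4)s_n.\]
Ibrahim and Salvy~\cite{IS24} prove its positivity by adding the inequality $v_n:=s_{n+1}-14s_n>0$. This works because $s_1=12$, $v_1=30$ and
\begin{align*}
s_{n+1}&=14s_n+v_n,\\
2(n+2)^2v_{n+1}&=(13n^2+376n+388)s_n+(53n^2+131n+74)v_n.
\end{align*}
All the minus signs have disappeared. In this work, we ask which P-finite sequences have a proof of this kind, with any number of inequalities, whose coefficients may depend on~$n$.

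\medskip
\paragraph{\bf Previous works}
Gerhold and Kauers~\cite{GK05} lengthen the induction hypothesis $u_n\ge0$. Kauers and Pillwein~\cite{KP10} add the inequality $u_{n+1}\ge\eta u_n$, and analyse orders 2 and~3. Ibrahim and Salvy~\cite{IS24,IS24b} treat generic solutions in arbitrary order when the characteristic polynomial has a unique dominant root and this root is simple; see also~\cite{Li26}. Beyond that hypothesis, Hagihara and Kawamura~\cite{HK25} deal with order~2. Ibrahim~\cite{Ibr25} handles certain recurrences with several simple dominant roots, using cones that depend algebraically on~$n$ and need not be polyhedral. Hagihara~\cite{Hag26} uses linear inequalities with coefficients in $\R(n)$ for a class of third-order recurrences with a multiple dominant root, with a partial extension to higher order. These works give sufficient conditions, and some of them show the limits of one particular shape of inequalities.

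For constant coefficients, the sequences that can be computed without subtraction are known. By results of Berstel~\cite{Ber71} and Soittola~\cite{Soi76}, a non-negative sequence is one of them if and only if, for some~$m$, each \emph{section} $(u_{mn+r})_n$, $0\le r<m$, is ultimately zero or has a minimal recurrence with a single root of largest modulus; see~\cite[Ch.~8]{BR11}. Control theory studies the same question through invariant polyhedral cones~\cite{BF04}. A combinatorial approach to positivity that also touches on P-finite sequences appears in~\cite{BPPR13}. We know of no earlier characterization in the P-finite case.

\medskip
\paragraph{\bf Contributions}
A recurrence has finitely many \emph{exponents}~$\psi$, for which some solution behaves like $e^{\psi(n)}$ up to a power of $\log n$. We call an exponent $\varphi$ \emph{dominant} when, for every other exponent~$\psi$, the leading coefficient of $\varphi-\psi$ has positive real part. Informally, the other solutions must decay, relative to $e^{\varphi}$, at least as fast as they rotate. Theorem~\ref{thm:main} shows that this condition and the genericity of the solution, imposed on sections, are necessary and sufficient for a proof by linear inequalities with algebraic coefficients.

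Sufficiency gives certificates for dominant roots of any multiplicity, in any order, provided there is a dominant exponent and the solution is generic. Their coefficients are rational functions unless the growth involves a stretched exponential, in which case radicals may be unavoidable. Necessity gives impossibility results. For instance, at a rational $x\in(-1,1)$, the sequence of Tur\'an determinants of the Legendre polynomials has a linear certificate only when $x\in\{0,\pm1/2\}$.

Section~\ref{sec:background} recalls the asymptotic theory. Section~\ref{sec:certif} states the result and gives examples. Necessity is proved in Section~\ref{sec:nec} and sufficiency in Section~\ref{sec:suf}.

\section{Background}\label{sec:background}
\subsection{Algebraic coefficients}
Let $\F$ be $\Q$ or a real number field. The sequence $u$ has values in~$\F$, and recurrences have coefficients in $\F[n]$. Unless stated otherwise, relations between sequences are only required for large~$n$.

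We write $\cA$ for the field of germs at $+\infty$ of real algebraic functions of~$n$. Its elements have Puiseux expansions, and it is ordered by their ultimate sign. Let $K_p\subset\cA$ be the field generated over $\F$ by the functions $(an+b)^{1/p}$ with $a,b\in\Q$, $a>0$. Thus $K_1=\F(n)$. For an ordered field~$K$, the set of non-negative $K$-linear combinations of a set $\cW$ is denoted $K_+\cW$. Farkas' lemma and the Minkowski--Weyl theorem hold over every ordered field.

\subsection{Asymptotics}
Consider functions of the form
\[\psi(n)=\mu\log n!+n\log\lambda+q(n)+\alpha\log n,\]
where $\mu\in\Q$, $\lambda\in\C^*$, $\alpha\in\C$, the logarithm is principal, and $q$ is a finite complex combination of powers $n^\gamma$ with $\gamma\in\Q\cap(0,1)$. The factor $e^{q(n)}$ is the \emph{stretched exponential}. Given a common denominator $\bar p$ of $\mu$ and these~$\gamma$, set $\tau=n^{-1/\bar p}$. Let $\cE_\psi$ be the space of formal series
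\[e^{\psi(n)}\sum_{a\ge0}\pi_a(\log n)\,\tau^a,\qquad \pi_a\in\C[x],\quad\deg\pi_a<d.\]
The shift $S\colon n\mapsto n+1$ acts on such series by re-expansion. We use the following classical result.

\begin{theorem}[Birkhoff--Trjitzinsky, Immink~\cite{BT33,Imm84}; see also~\cite{PS97}]\label{thm:BT}
For some~$\bar p$, the recurrence~\eqref{rec} has formal solutions $\hat y_l\in\cE_{\psi_l}$, $1\le l\le d$, with nonzero Casoratian and pairwise distinct leading terms $e^{\psi_l(n)}\log^{j_l}n$. They span all formal solutions. The recurrence has a basis of complex solutions $y_l$ that admit the $\hat y_l$ as asymptotic expansions to all orders.
\end{theorem}

The set $\Psi=\{\psi_1,\dots,\psi_d\}$ is the set of \emph{exponents} of the recurrence. The following operations commute with $S$ and with multiplication by $\F(n)$. They therefore preserve formal solutions and permute~$\Psi$.
\begin{itemize}
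\item[(S1)] An automorphism of $\C$ over $\F$, applied to $\lambda$, $\alpha$ and all coefficients.
\item[(S2)] The substitution $\tau\mapsto\zeta\tau$ with $\zeta^{\bar p}=1$. It multiplies $\lambda$ by $\zeta^{-\bar p\mu}$ and the coefficient of $n^\gamma$ in $q$ by $\zeta^{-\bar p\gamma}$.
\end{itemize}
We also need a closure property.
\begin{itemize}
\item[(C)] Let $v_n=\ell(n)Z_n$, where $\ell$ is a row over $\F(n)$ and $Z$ solves a first-order system over $\F(n)$ with formal fundamental matrix~$\hat\Phi$. Then the formal solutions of the minimal recurrence of $v$ are linear combinations of the entries of~$\ell\hat\Phi$.
\end{itemize}
Indeed, the first linear relation between the rows expressing $v_n,v_{n+1},\dots$ in terms of $Z_n$ is a recurrence for~$v$, say of order~$k$. The entries of $\ell\hat\Phi$ solve it. Since the first $k$ rows are independent, $k$ of these entries have nonzero Casoratian. The minimal recurrence is a right factor of this one. In particular, by Stirling's formula, taking a section modulo $m$ replaces $\lambda$ by $m^{m\mu}\lambda^m$ and creates no stretched exponential.

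\subsection{Dominant exponents}
Leading coefficients refer to the scale $\log n!\gg n\gg n^\gamma\gg\log n$.

\begin{definition}
An exponent $\varphi\in\Psi$ is \emph{dominant} if the leading coefficient of $\varphi-\psi$ has positive real part for all $\psi\in\Psi\setminus\{\varphi\}$. Let then $J=\max\{j_l\mid\psi_l=\varphi\}$. Every solution satisfies
\begin{equation}\label{eq:generic}
u_n=(c+o(1))\,e^{\varphi(n)}\log^Jn,
\end{equation}
and it is called \emph{generic} when $c\neq0$.
\end{definition}

Non-generic solutions form a hyperplane. For a recurrence of Poincar\'e type with a unique simple dominant root, there is a dominant exponent, and this is the hyperplane excluded in~\cite{IS24}.

\begin{lemma}\label{lem:levels}
Let $\varphi=\mu\log n!+n\log\lambda+q(n)+\alpha\log n$ be dominant, and assume that some generic solution is non-negative. Then $\mu\in\mathbb Z$ and $\varphi$ is real. Let $p$ be a common denominator of the powers of $n$ in~$q$. If $\psi\in\Psi\setminus\{\varphi\}$ has the same $\mu$ and $\lambda$ as~$\varphi$, then the leading term of $\psi-\varphi$ is $zn^{1-i/p}$ with an integer $0<i<p$, or $z\log n$, and $\Re z<0$.
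\end{lemma}
\begin{proof}
If $\mu\notin\mathbb Z$, then (S2) changes $\lambda$ while preserving $\mu$ and $|\lambda|$, which contradicts dominance. By~\eqref{eq:generic}, $e^{\ii\Im\varphi(n)}$ converges, so $\lambda>0$. If $\Im\varphi$ were nonzero, it would be unbounded with increments tending to~0, which prevents this convergence.

We may assume $p\mid\bar p$. Suppose that $\psi-\varphi$ has leading term $zn^\gamma$ with $p\gamma\notin\mathbb Z$. The substitutions (S2) with $\zeta^{\bar p/p}=1$ fix $\varphi$ and multiply $z$ by all the elements of a nontrivial group of roots of unity. These products add up to~0, so they cannot all have negative real part.
\end{proof}

\section{Linear certificates}\label{sec:certif}
Write~\eqref{rec} as $U_{n+1}=A(n)U_n$, with $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$. Let $K$ be a field between $\F(n)$ and $\cA$ that is stable under the shift.

\begin{definition}
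A \emph{linear certificate} for $u$ over $K$ is a matrix $T$ over $K$ with $d$ columns and an integer $m\ge1$ such that, for large~$n$, the cones $C_n=\{x\in\R^d\mid T(n)x\ge0\}$ satisfy
\[C_n\subset\{x_1\ge0\},\qquad A(n+m-1)\dotsm A(n)\,C_n\subset C_{n+m},\qquad U_n\in C_n.\]
The sequence $u$ is \emph{subtraction-free} over $K$ if, for large~$n$, it is the first coordinate of a vector $X_n\ge0$ such that $X_{n+1}=B(n)X_n$, where $B$ is a matrix over $K$ with non-negative entries.
\end{definition}

The first two conditions on $C_n$ are semialgebraic in~$n$. Once they hold, the third one only has to be tested at $m$ consecutive indices. The certificates of~\cite{IS24} are of this form, with a constant matrix~$T$.

\begin{theorem}\label{thm:main}
For an ultimately non-negative P-finite sequence $u$ over~$\F$, the following are equivalent:
\begin{enumerate}
\item[(i)] $u$ has a linear certificate over $\cA$;
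\item[(ii)] $u$ is subtraction-free over $\cA$;
\item[(iii)] for some $m\ge1$, each section $(u_{mn+r})_n$ is ultimately zero or is a generic solution of a recurrence with a dominant exponent.
\end{enumerate}
In that case, \emph{(iii)} holds for a suitable $m$ with the minimal recurrences of the sections. Moreover, \emph{(i)} and \emph{(ii)} hold over~$K_p$, where $p$ is a common denominator of the powers $n^\gamma$ in the dominant exponents. In particular, they hold over $\F(n)$ when these exponents contain no such power.
\end{theorem}

\begin{corollary}\label{cor:N}
Let $u$ be a P-finite sequence of non-negative rational numbers. Assume that its recurrence has no stretched exponential, or that the $u_n$ are integers of at most exponential growth. Then \emph{(iii)} holds if and only if, for all $n\ge0$, $u_n$ is the first coordinate of the solution of a system
\[b(n)X_{n+1}=B(n)X_n,\]
where $X_0\ge0$ is rational, $b$ and the entries of $B$ belong to $\mathbb N[n]$, and $b(0)\ne0$.
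\end{corollary}

\begin{corollary}\label{cor:algo}
There is a procedure that takes a recurrence with $0\notin p_d(\mathbb N)$ and initial conditions in~$\F$, and whose answer to the question whether $u_n\ge0$ for all $n$ is correct whenever it halts. It halts exactly when $u$ has a negative term or satisfies~\emph{(iii)}. In particular, it halts on all generic solutions of recurrences with a dominant exponent.
\end{corollary}

\subsection{Certificates and subtraction-free systems}\label{sec:equiv}
Let $\mathcal L\in K[S]$ be the operator of the recurrence and $M_K=K[S]/K[S]\mathcal L$. A row of length $d$ is identified with an operator of order less than~$d$, and so with an element $w$ of~$M_K$. It can be applied to any solution, actual or formal. We call a finite set $\cW\subset M_K$ \emph{inductive} when
\[1\in K_+\cW,\qquad S\cW\subset K_+\cW,\qquad wu\ge0\quad\text{for all }w\in\cW.\]
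The next lemma adapts the classical criterion of stable cones~\cite{BF04,BR11}. It shows that the existence of a certificate does not depend on the recurrence chosen for~$u$.

\begin{lemma}\label{lem:equiv}
Over $K$, having a linear certificate, having an inductive set and being subtraction-free are equivalent.
\end{lemma}
\begin{proof}
Let $\cW_0$ be the set of rows of a certificate. By Farkas' lemma, a row outside $K_+\cW_0$ is separated from $\cW_0$ by some $x\in K^d$, and hence by $x(n)$ for all large~$n$. Thus $K_+\cW_0$ contains $1$ and $S^m\cW_0$, and $\bigcup_{j<m}S^j\cW_0$ is inductive.

An inductive set gives a certificate with $m=1$. After adding $1$ to it, it also gives a subtraction-free system, with $X=(wu)_{w\in\cW}$.

Finally, given such a system, consider the set of $w\in M_K$ for which $wu$ is a non-negative $K$-linear combination of the coordinates of~$X$. It contains $1$ and is stable under~$S$. It is the inverse image of a finitely generated cone by a linear map on a finite-dimensional space, so it is finitely generated. Its generators form an inductive set.
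\end{proof}

If all the sections modulo $m$ are subtraction-free over~$K_p$, then so is~$u$. Indeed, let $X_{n+1}=B_r(n)X_n$ be a system for the $r$th section. Set $Z_{mn+r}=X_n$, and $Z_n=0$ on the other residue classes. Then $Z_{n+m}=B_r((n-r)/m)Z_n$. Stacking $Z_n,\dots,Z_{n+m-1}$ for all $r$ gives a non-negative first-order system in which $u$ is a sum of coordinates, and this sum can be added as a new coordinate.

\begin{proof}[Proof of the corollaries from Theorem~\ref{thm:main}]
In Corollary~\ref{cor:N}, the existence of a system implies~(iii). Conversely, assume~(iii). The dominant exponents have $q=0$. In the first case this follows from~(C). In the second, the generating function of a section is a G-function, whose coefficients have expansions in terms $\lambda^nn^\alpha\log^jn$ only~\cite{Gar09}. We thus obtain an inductive set over $\Q(n)$ and a system $X_{n+1}=B(n)X_n$ with rational~$X_n$. For large~$N$, the numerators and denominators of $B(n+N)$ have non-negative coefficients. The vector $(u_n,\dots,u_{n+N-1},X_{n+N})$ then satisfies a system of the required form from $n=0$ on.

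For Corollary~\ref{cor:algo}, search for a negative term. In parallel, enumerate the candidates $(T,m)$ over the fields~$K_p$, together with a threshold~$N$. Test the two inclusions for real $n\ge N$ by quantifier elimination, the memberships $U_n\in C_n$ for $N\le n<N+m$, and the signs of $u_0,\dots,u_{N-1}$.
\end{proof}

\subsection{Three examples}
\begin{example}[Genericity]
Let $a_n=\binom{2n}{n}(3/16)^n$, so that $\sum a_n=2$. The tails $u_n=\sum_{j\ge n}a_j$ are positive and satisfy
\[8(n+1)u_{n+2}=(14n+11)u_{n+1}-(6n+3)u_n,\qquad u_0=2,\quad u_1=1.\]
This sequence has no linear certificate. Indeed, the differences of a section are hypergeometric, so the section satisfies a recurrence of order~2 that also has the solution~1. As the section tends to~0, it is not generic. It remains to see that this recurrence is minimal. Otherwise $u_n=R(n)a_n$ on a residue class modulo~$m$, with $R$ rational. The identity $R(n)a_n-R(n+m)a_{n+m}=a_n+\dots+a_{n+m-1}$ then holds for all large~$n$, and so does $u_n=R(n)a_n$. This is impossible, since Gosper's equation $\frac34(n+\frac12)x(n+1)-nx(n)=1$ has no polynomial solution.
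\end{example}

\begin{example}[Rotation]
Let $x=\cos\theta\in\F\cap(-1,1)$, and let $P_n$ be the Legendre polynomials. Tur\'an's inequality states that $u_n=P_n(x)^2-P_{n-1}(x)P_{n+1}(x)$ is non-negative. This sequence has a linear certificate if and only if $\theta/\pi\in\Q$.

We have $P_n(x)=\Re(Cy_n)$ with $C\ne0$, where $y_n$ solves Legendre's recurrence and expands as $e^{\ii n\theta}n^{-1/2}(1+O(1/n))$ in powers of $1/n$~\cite[\S8.21]{Sze75}. Set $[y,z]_n=y_nz_n-(y_{n-1}z_{n+1}+y_{n+1}z_{n-1})/2$. Then $u$ is a combination, with three nonzero coefficients, of
\[[y,\bar y]_n\sim\frac{1-\cos2\theta}{n},\qquad [y,y]_n\sim-\frac{e^{2\ii n\theta}}{2n^3},\qquad [\bar y,\bar y]_n\sim-\frac{e^{-2\ii n\theta}}{2n^3}.\]
If $e^{2\ii m\theta}=1$, then (C), applied to the symmetric square of Legendre's system, shows that the minimal recurrences of the sections modulo $m$ have all their formal solutions in $n^{-1}\C[[1/n]]$. Thus (iii) holds. If $\theta/\pi\notin\Q$, then $1$ and $e^{\pm2\ii m\theta}$ are distinct for all~$m$, so any recurrence for a section annihilates the three expansions separately. It has an exponent with $\mu=0$ and $\lambda=e^{2\ii m\theta}$. Hence $-\log n$ is not dominant, and (iii) fails.

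For rational~$x$, only $x\in\{0,\pm1/2\}$ remain. The value $x=1/2$ is the one treated in~\cite{Ibr25}. The automatic proof for all $x$ in~\cite{GK06} uses inequalities that are not linear in~$u$.
\end{example}

\begin{example}[Radicals]\label{ex:Laguerre}
Let $u_n=L_n(-1)+L_n(x)$, where $L_n$ are the Laguerre polynomials and $x=\xi^2$ is rational, $\xi>0$. This sequence always has a certificate over~$K_2$. It has one over $\R(n)$ if and only if $x\le1$.

The recurrence of $L_n(z)$ has solutions $y^c$ with exponents $2c\sqrt n-\frac14\log n$, where $c^2=-z$~\cite[\S8.22]{Sze75}. Thus $u$ satisfies a recurrence of order~4 with $c\in\{\pm1,\pm\ii\xi\}$. The exponent with $c=1$ is dominant, and $u$ is generic because $L_n(-1)\ge1$. This proves the first claim. For $x\le1$, the identity $(n+1)(L_{n+1}(z)-L_n(z))=-z\sum_{j\le n}L_j(z)$ gives the system
\[X_{n+1}=X_n+\frac1{2(n+1)}\begin{pmatrix}1-x&1+x\\1+x&1-x\end{pmatrix}Y_n,\quad Y_{n+1}=Y_n+X_{n+1},\quad X_0=Y_0=\begin{pmatrix}2\\0\end{pmatrix}.\]

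Conversely, let $\cW$ be inductive over $\R(n)$, with $1\in\cW$ and $0\notin\cW$. Modulo either recurrence of order~2, an element $w$ has the form $a+b(S-1)$ with $a,b\in\R(n)$. Moreover $(S-1)y^c\sim cn^{-1/2}y^c$. If $w$ vanished modulo the recurrence of $L_n(-1)$, then $wu$ would change sign infinitely often. Hence there are $k_w\in\mathbb Z$ and $A_w>0$ such that, with $\varepsilon_w=(-1)^{k_w}$,
\[wy^1\sim A_wn^{k_w/2}y^1,\qquad wy^{-1}\sim\varepsilon_wA_wn^{k_w/2}y^{-1}.\]
Likewise $wy^{\ii\xi}/y^{\ii\xi}$ is zero or equivalent to a nonzero real multiple of $(\ii\sqrt n)^{l_w}$. With $r=\max(l_w-k_w)$, the numbers
\[z_w=\lim_{n\to\infty}(\ii\sqrt n)^{-r}\,\frac{wy^{\ii\xi}/y^{\ii\xi}}{wy^1/y^1}\]
are not all zero. They are real when $\varepsilon_w=1$ and purely imaginary when $\varepsilon_w=-1$.

Since $S\cW\subset\R(n)_+\cW$, each point $(wy^{-1}/wy^1,\,wy^{\ii\xi}/wy^1)$ at an index $n'>n$ is a convex combination of these points at index~$n$. Take $n'=n+\lfloor s\sqrt n\rfloor$, rescale the two coordinates and let $n\to\infty$. We find that $(e^{-2s}\varepsilon_w,e^{(\ii\xi-1)s}z_w)$ is a convex combination of the points $(\varepsilon_{w'},z_{w'})$. Those with $\varepsilon_{w'}=-\varepsilon_w$ have total weight $(1-e^{-2s})/2$. Choose $w$ with $|z_w|$ maximal and project on the direction orthogonal to~$z_w$. This gives $|\sin\xi s|\le\sinh s$ for all $s>0$, whence $\xi\le1$.
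\end{example}

\section{Rotation forces growth}\label{sec:nec}
In a non-negative system, a solution whose argument turns suffers cancellations, while a positive solution does not. This principle underlies Berstel's theorem and the polygons of Dmitriev and Dynkin~\cite{DD46}. Here is a quantitative version for formal solutions.

\begin{lemma}\label{lem:rotation}
Let $\cW\subset M_\cA$ be inductive, with $1\in\cW$ and $wu>0$ for all $w\in\cW$. Let $\hat y$ be a formal solution with leading term $e^{\psi(n)}\log^jn$, whose $\lambda/|\lambda|$ is either $1$ or not a root of unity. Then, for some $\varepsilon>0$ and all large~$n$,
\[u_n\ge\varepsilon\,e^{\Re\psi(n)+\varepsilon|\Im\psi(n)|}\log^jn.\]
\end{lemma}
\begin{proof}
Let $I=\{w\in\cW\mid w\hat y\ne0\}$, which contains~1. Let $B$ be the restriction to $I$ of a non-negative matrix expressing $S\cW$ in terms of~$\cW$, and set $B(n',n)=B(n'-1)\dotsm B(n)$. The vector $X=(wu)_{w\in I}$ satisfies $X_{n'}\ge B(n',n)X_n$.

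The vector $(w\hat y)_{w\in I}$ is a formal solution of the system with matrix~$B$. Truncating it at a high order gives vectors $Y_n$ such that each coordinate of $Y_{n+1}$ is $1+O(n^{-2})$ times that of $B(n)Y_n$. Expanding products of matrices into sums over paths, whose weights are non-negative, we get, uniformly in $n'>n$,
\begin{equation}\label{eq:paths}
Y_{n'}^{w}=\sum_{w'\in I}\bigl(1+O(1/n)\bigr)B(n',n)_{ww'}Y_n^{w'}.
\end{equation}
Set $c_n=\min_wX_n^w/|Y_n^w|>0$. Then
\begin{equation}\label{eq:cn}
X_{n'}^w\ge c_n\sum_{w'\in I}B(n',n)_{ww'}|Y_n^{w'}|,
\end{equation}
so that $c_{n'}\ge c_n/2$ for large $n$ and all $n'>n$. This proves the lemma when $\theta:=\Im\psi$ is zero.

Otherwise, write $Y_n^w/|Y_n^w|=e^{\ii\theta(n)}(a_w+o(1))$ with $|a_w|=1$. We choose indices $n_l\to\infty$ such that $\theta(n_{l+1})-\theta(n_l)$ has a limit~$b$, with $e^{\ii b}$ different from all the quotients $a_{w'}/a_w$. If $\lambda/|\lambda|$ is not a root of unity, take $n_l=sl$ for a suitable integer~$s$. If $\lambda>0$, then $\theta$ is ultimately monotonic and unbounded, with increments tending to~0. In that case, pick an admissible $b$ of the same sign as~$\theta$, and let $n_l$ be the first index where $|\theta|\ge l|b|$.

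Divide~\eqref{eq:paths}, with $n=n_l$ and $n'=n_{l+1}$, by the phase of its left-hand side and take real parts. There is $\kappa\in(0,1)$ such that, for large~$l$,
\[|Y^w_{n_{l+1}}|\le\kappa\sum_{w'\in I}B(n_{l+1},n_l)_{ww'}|Y^{w'}_{n_l}|.\]
By~\eqref{eq:cn}, $c_{n_{l+1}}\ge c_{n_l}/\kappa$. For $n_l\le n<n_{l+1}$ we have $c_n\ge c_{n_l}/2$ and $|\theta(n)|=O(l)$. The result follows from $u_n\ge c_n|Y_n^1|$.
\end{proof}

\begin{proof}[Proof that (ii) implies (iii), with minimal recurrences]
Let $X$ be the solution of a subtraction-free system for~$u$. For large~$n$, the support of $X_n$ determines that of $X_{n+1}$, so these supports are ultimately periodic. Let $m$ be a multiple of their period and of the orders of those $\lambda/|\lambda|$ that are roots of unity, where $\lambda$ comes from an exponent of~\eqref{rec}.

Let $v$ be a section modulo $m$ that is not ultimately zero. From now on, $M_\cA$ and $\Psi$ refer to its minimal recurrence. By~(C), all its exponents satisfy the hypothesis of Lemma~\ref{lem:rotation}. After deleting the coordinates that vanish, $v$ has a subtraction-free system whose coordinates are all strictly positive.

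We claim that $w\mapsto wv$ is injective on~$M_\cA$. The argument is the standard one showing that $\C(n)$ has no proper finite difference extension~\cite{PS97}. The semilinear bijection $S$ maps the kernel into itself, and thus onto itself. In coordinates, $S$ is the shift followed by an invertible rational matrix. Hence the smallest field of definition $K'\supset\R(n)$ of the kernel is invariant under the shift. It is a finite extension of~$\R(n)$, so its branch points in $\C$ form a finite set invariant under translation by~1. This set is empty, and $K'=\R(n)$. A nonzero kernel would thus give a shorter recurrence over $\R[n]$. Applying an $\F$-linear form to its coefficients would give one over $\F[n]$, which proves the claim.

Take the inductive set built at the end of the proof of Lemma~\ref{lem:equiv}, remove $0$ and add~$1$. Each $wv$ is a nonzero non-negative combination of strictly positive sequences, so Lemma~\ref{lem:rotation} applies to~$v$.

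Let $\varphi\in\Psi$ have ultimately maximal real part. By Theorem~\ref{thm:BT}, $v_n=O(e^{\Re\varphi(n)}\log^dn)$. Comparing with Lemma~\ref{lem:rotation} yields
\[\varepsilon|\Im\psi(n)|\le\Re(\varphi-\psi)(n)+O(\log\log n),\qquad\psi\in\Psi.\]
A nonzero $|\Im\psi|$ grows at least like $\log n$, so the case $\psi=\varphi$ shows that $\varphi$ is real. For $\psi\neq\varphi$, the leading coefficient of $\varphi-\psi$ has non-negative real part. If it were purely imaginary, the right-hand side would be $o(|\Im\psi|)$. Thus $\varphi$ is dominant. Finally, Lemma~\ref{lem:rotation} with $\psi=\varphi$ and $j=J$ shows that $v$ is generic.
\end{proof}

\section{Construction of certificates}\label{sec:suf}
By Section~\ref{sec:equiv}, it remains to construct an inductive set over $K_p$ for a non-negative generic solution $u$ of a recurrence with a dominant exponent~$\varphi$. We use the notation of Lemma~\ref{lem:levels}, with $p\mid\bar p$.

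At leading order, the shift cannot separate $\varphi$ from the exponents that share its $\mu$ and~$\lambda$. We build operators $f_0=n^{-\mu}S,f_1,\dots,f_p$, each of which sees one more term of~$\varphi$. We then find a cone stable under~$f_p$, and turn a cone stable under $f_{i+1}$ into one stable under~$f_i$.

\subsection{Two lemmas with constant coefficients}
A positive root or eigenvalue is called \emph{simple dominant} when it is simple and exceeds the moduli of all the others. The auxiliary factor $X-\eta$ in the next lemma is an idea from the proof of Soittola's theorem.

\begin{lemma}\label{lem:G}
Let $P\in\F[X]$ have a simple dominant root~$\rho$. Let $\eta\in(0,\rho)$ be rational and larger than the moduli of the other roots. For all large~$k$, there is a multiple $G\in\F[X]$ of $P$ such that
\begin{equation}\label{eq:G}
X^k(X-\eta)=G+\sum_{g\in\Gamma}a_gg,\qquad\Gamma=\{1\}\cup\{X^j(X-\eta)\mid0\le j<k\},
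\end{equation}
with all $a_g>0$. Moreover $G'(\rho)>0$.
\end{lemma}
\begin{proof}
The remainder $r_k$ of $X^k(X-\rho)$ modulo $P$ has bounded degree and coefficients $o(\eta^k)$. For $G=X^k(X-\rho)-r_k$, we have $X^k(X-\eta)-G=(\rho-\eta)X^k+r_k$. Since
\[X^k=\eta^k+\sum_{j<k}\eta^{k-1-j}X^j(X-\eta),\]
all the $a_g$ are positive for large~$k$. This is an open condition on the monic multiples of $P$ of degree $k+1$, which form an affine space defined over~$\F$. So $G$ can be taken in $\F[X]$. Finally, \eqref{eq:G} shows that $G/(X^k(X-\eta))$ has a positive derivative for $X>\eta$, and $G(\rho)=0$.
\end{proof}

The elements of $\Gamma$ are positive at $\rho$ and form a basis of the polynomials of degree at most~$k$. For every $g\in\Gamma$ but the last one, $Xg\in\F_+\Gamma$. For the last one, $Xg$ is given by~\eqref{eq:G}.

\begin{example}
Suppose that~\eqref{rec} is of Poincar\'e type and that its characteristic polynomial $P$ has a simple dominant root. Then $G(S)$ reduces to a combination of $1,\dots,S^{d-1}$ with coefficients $O(1/n)$, so $\{g(S)\mid g\in\Gamma\}$ is inductive for all generic non-negative solutions. In this setting, the inequalities $u_{n+1}\ge\eta u_n\ge0$ therefore suffice in every order, once the induction hypothesis is long enough. This is the combined strategy whose analysis was left open in~\cite[\S3.2]{KP10}.
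\end{example}

The second lemma is known in various forms~\cite{Lin84,TS94}.

\begin{lemma}\label{lem:cone}
Let $R$ be a matrix over $\F$ with a simple dominant eigenvalue $\rho$ and a corresponding real eigenvector~$v$. Let $x_0$ be a row with $x_0v>0$. There is a finite set $\mathcal X$ of rational rows, all positive on~$v$, such that $x_0$ and the rows $xR$, $x\in\mathcal X$, are interior to the cone $\R_+\mathcal X$.
\end{lemma}
\begin{proof}
On the affine hyperplane $xv=1$, the map $x\mapsto xR/\rho$ is a strict contraction for some norm. Take a ball centred at its fixed point, with $x_0/(x_0v)$ in its interior. A polytope close enough to this ball has that point in its interior and is mapped into its own interior. The cone over this polytope has the required properties, which persist when its generators are moved slightly to rational rows.
\end{proof}

\subsection{A tower of operators}
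Set $t=n^{-1/p}$. Let $K\subset K_p$ be generated over $\F$ by the $(n+j)^{1/p}$, $j\in\mathbb Z$. It embeds in $\F((t))$. Let $\cE$ be the external direct sum of the $\cE_\psi$, $\psi\in\Psi$. An operator in $\R((t))[S]$ has \emph{valuation at least~$s$} if it maps $t^a\cE$ into $t^{a+s}\cE$ for all $a\in\mathbb Z$.

Using Lemma~\ref{lem:levels}, we give each $\psi\in\Psi$ a \emph{level}. It is $0$ if its pair $(\mu,\lambda)$ differs from that of~$\varphi$. It is $i$ if $\psi-\varphi\sim zn^{1-i/p}$ with $0<i<p$. It is $p$ if $\psi-\varphi=z\log n$, including the case $\psi=\varphi$, $z=0$. For $0\le i\le p$, let
\[D_i=t^{-i}\bigl(e^{\varphi(n)-\varphi(n+1)}S-1\bigr),\qquad\text{so that }D_i=tD_{i+1}\text{ for }i<p.\]
A direct expansion shows that $D_i$ has valuation at least~0 on the components of level at least~$i$. If $\psi$ has level $i\ge1$, then $D_i$ acts on the space of polynomials $\tau^a\cE_\psi/\tau^{a+1}\cE_\psi$ as
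\begin{equation}\label{eq:D}
\Bigl(1-\frac ip\Bigr)z\quad\text{if }i<p,\qquad\qquad z-\frac a{\bar p}+\frac d{dx}\quad\text{if }i=p.
\end{equation}

Let $\cR_i$ be the ring generated by $\R[[t]]$ and~$D_i$. For $h\in\R[[t]]$,
\[D_i\,h(n)=h(n+1)D_i+t^{-i}\bigl(h(n+1)-h(n)\bigr),\qquad h(n+1)-h(n)=O(t^{p+1}).\]
Hence $t\cR_i$ is a two-sided ideal of~$\cR_i$. For $i<p$, we also have $\cR_i\subset\R+t\cR_{i+1}$.

\begin{lemma}\label{lem:tower}
There are operators $f_0=n^{-\mu}S,f_1,\dots,f_p$ in $K[S]$ and numbers $\rho_i,\beta_i>0$ such that:
\begin{enumerate}
\item[(a)] $f_i$ has valuation at least $0$, and $t^{-1}f_it-f_i$ has valuation at least $p-i$;
\item[(b)] $f_i\in\rho_i+\beta_iD_i+t\cR_i$;
\item[(c)] the eigenvalues of $f_i$ on $\cE/t^2\cE$ other than $\rho_i$ have modulus less than~$\rho_i$, and $\rho_i$ does not occur on the components $\psi\ne\varphi$ of level at most~$i$.
\end{enumerate}
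For $i<p$, they are related by
\begin{equation}\label{eq:tower}
f_{i+1}=t^{-1}G_i(f_i)+c_if_i^{k_i},
\end{equation}
where $c_i\in\Q$, and $G_i,k_i,\Gamma_i$ are given by Lemma~\ref{lem:G} for a polynomial with simple dominant root~$\rho_i$.
\end{lemma}
\begin{proof}
We have $f_0=\nu(1+D_0)$ with $\nu\in\lambda+t\R[[t]]$, and $t^{-1}f_0t=(1+O(t^p))f_0$. On a component with parameters $\mu',\lambda'$, the only eigenvalue of $f_0$ is $\lambda'$ if $\mu'=\mu$, and $0$ if $\mu'<\mu$. By dominance, (a)--(c) hold with $\rho_0=\beta_0=\lambda$.

Assume that they hold for some $i<p$. By~(b), $f_i$ acts as the scalar $\rho_i$ on $\cE_\psi/t\cE_\psi$ when $\psi$ has level larger than~$i$, in particular for $\psi=\varphi$. With~(c), this shows that $\rho_i$ is a simple dominant root of the minimal polynomial of $f_i$ on $\cE/t\cE$. That polynomial belongs to $\F[X]$, since $f_i$ commutes with the operations~(S1). Apply Lemma~\ref{lem:G} to it and define $f_{i+1}$ by~\eqref{eq:tower}, with $c_i$ still to be chosen.

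The operator $G_i(f_i)$ maps $\cE$ into $t\cE$. By~(a), conjugation by a power of $t$ changes any polynomial in $f_i$ by an operator of valuation at least $p-i\ge1$. Thus $G_i(f_i)$ has valuation at least~1, and both parts of (a) follow for $f_{i+1}$.

Next, since $G_i(\rho_i)=0$,
\[G_i(f_i)\in G_i(\rho_i+\beta_iD_i)+t\cR_i\subset t\,G_i'(\rho_i)\beta_iD_{i+1}+t\R+t^2\cR_{i+1}.\]
Also $f_i\in\rho_i+t\cR_{i+1}$. This gives (b) with
\[\beta_{i+1}=G_i'(\rho_i)\beta_i>0,\qquad\rho_{i+1}=b+c_i\rho_i^{k_i},\]
where $b\in\R$ does not depend on~$c_i$.

Finally, let $c_i\to+\infty$. On the components of $\cE/t^2\cE$ of level at most~$i$, the operator $f_{i+1}/\rho_{i+1}$ tends to $(f_i/\rho_i)^{k_i}$, whose spectral radius is less than~1. On the other components, (b) shows that the eigenvalues of $f_{i+1}$ are $\rho_{i+1}+\beta_{i+1}z'$, where $z'$ is an eigenvalue of~$D_{i+1}$. By~\eqref{eq:D}, either $\Re z'<0$ or $z'=0$, and $z'=0$ does not occur for $\psi\neq\varphi$ of level $i+1$. As $\beta_{i+1}z'$ is fixed and $\rho_{i+1}\to+\infty$, (c) holds for large~$c_i$.
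\end{proof}

\subsection{A cone for the last operator}
Let $V\subset\cE$ be the direct sum of the spaces of formal solutions lying in the~$\cE_\psi$. It is stable under~(S1). Let $\mathcal O=K\cap\F[[t]]$, a discrete valuation ring with residue field~$\F$, and set
\[\Lambda=\{w\in M_K\mid wV\subset\cE\}.\]
This $\mathcal O$-module contains~1, and each $t^a\Lambda$ is stable under all the~$f_i$. Since the Casoratian is nonzero, Cramer's rule bounds from below the valuations of the coefficients of the elements of~$\Lambda$. Hence $\Lambda$ is free of finite rank.

Expand $u$ in the basis~$(y_l)$, and let $\hat u$ be the corresponding combination of those $\hat y_l$ with $\psi_l=\varphi$. For $w\in\Lambda$, let the polynomial $\pi_w$ be the class of $w\hat u$ in $\cE_\varphi/\tau\cE_\varphi$. By Theorem~\ref{thm:BT} and dominance,
\[(wu)_n=e^{\varphi(n)}\bigl(\pi_w(\log n)+o(1)\bigr).\]
Call $w$ \emph{good} if $\pi_w$ has a positive leading coefficient, which implies $wu>0$. By genericity, $1$ is good and $\deg\pi_1=J$. We have $\pi_w=0$ for $w\in t\Lambda$. By (b) and~\eqref{eq:D},
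\begin{equation}\label{eq:pi}
\pi_{f_iw}=\rho_i\pi_w\quad(i<p),\qquad\pi_{f_pw}=\rho_p\pi_w+\beta_p\pi_w'.
\end{equation}
So $g(f_i)$ preserves good elements whenever $g\in\F[X]$ and $g(\rho_i)>0$.

\begin{lemma}\label{lem:top}
There is a finite set $\cW_p$ of good elements such that $1\in K_+\cW_p$ and $f_p\cW_p\subset K_+\cW_p$.
\end{lemma}
\begin{proof}
Write $f=f_p$ and $\rho=\rho_p$. Let $\Theta$ be the monic polynomial of least degree such that $\Theta(f)V\subset t\cE$. It belongs to $\F[X]$ by~(S1). By (b), (c) and~\eqref{eq:D}, the generalized eigenspace of $f$ for $\rho$ in $\cE/t^2\cE$ lies in the component of $\varphi$ and projects isomorphically onto $\cE_\varphi/\tau\cE_\varphi$. There, $f-\rho=\beta_p\,d/dx$, and the largest degree in the image of $V$ is~$J$. Thus $\rho$ is a root of $\Theta$ of multiplicity $J+1$, and the other roots have smaller modulus.

Divide $\Theta$ by the $J$th power of the minimal polynomial of $\rho$ over~$\F$. The quotient $P$ has $\rho$ as a simple dominant root. Let $G,\Gamma$ be given by Lemma~\ref{lem:G} for~$P$, and set $w=G(f)^J\cdot1$. By~\eqref{eq:pi} and $G'(\rho)>0$, the elements $G(f)^j\cdot1$ with $j\le J$ are good, and $\pi_w$ is a positive constant. As $\Theta$ divides $PG^J$, we have $P(f)w\in t\Lambda$.

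Let $h_1,\dots,h_s$ be a basis of $t\Lambda$, and consider the column
\[Z=(w,fw,\dots,f^{\deg P-1}w,h_1,\dots,h_s)^{\mathsf T}.\]
Then $fZ=(R+tR')Z$, with $R$ over $\F$ and $R'$ over~$\mathcal O$. The matrix $R$ is block upper triangular. Its diagonal blocks are the companion matrix of $P$ and the matrix of the $\F$-linear map $f$ on $t\Lambda/t^2\Lambda$. The second block is annihilated by the minimal polynomial of $f$ on $t\cE/t^2\cE$, which belongs to $\F[X]$ and, as seen above, has all its roots of modulus less than~$\rho$. So $\rho$ is a simple dominant eigenvalue of~$R$, with eigenvector $v=(1,\rho,\dots,\rho^{\deg P-1},0,\dots,0)^{\mathsf T}$.

Apply Lemma~\ref{lem:cone} with $x_0=(1,0,\dots,0)$, and let $\cW'=\{xZ\mid x\in\mathcal X\}$. These elements are good, because $\pi_{xZ}=(xv)\pi_w$. A row over $K$ whose limit is interior to $\R_+\mathcal X$ satisfies the rational inequalities that define this cone, and so belongs to $K_+\mathcal X$. Applying this to $x_0$ and to the rows $x(R+tR')$ gives $w\in K_+\cW'$ and $f\cW'\subset K_+\cW'$. By~\eqref{eq:G}, the set
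\[\cW_p=\cW'\cup\{g(f)G(f)^j\cdot1\mid g\in\Gamma,\ 0\le j<J\}\]
has the required properties.
\end{proof}

\subsection{Back to the shift}
For $i=p-1,\dots,0$, set
\[\cW_i=\{g(f_i)w\mid g\in\Gamma_i,\ w\in\cW_{i+1}\}.\]
This is a finite set of good elements that contains $\cW_{i+1}$. We show by descending induction that $f_i\cW_i\subset K_+\cW_i$. Only the last element of $\Gamma_i$ needs attention. For $w\in\cW_{i+1}$, Equations~\eqref{eq:G} and~\eqref{eq:tower} give
\[f_i^{k_i}(f_i-\eta_i)w=t\,f_{i+1}w+\Bigl(\sum_{g\in\Gamma_i}a_g\,g(f_i)w-c_i\,t\,f_i^{k_i}w\Bigr),\]
where $\eta_i$ is the number used in Lemma~\ref{lem:G}. The first term belongs to $K_+\cW_{i+1}$ by induction. Expanding $X^{k_i}$ in the basis~$\Gamma_i$ writes the second one as a combination of the $g(f_i)w$ with coefficients $a_g+O(t)$, which are positive in~$K$.

Since $S=n^\mu f_0$, the set $\cW_0$ is inductive. This concludes the proof of Theorem~\ref{thm:main}.

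\section{Conclusion and Future Works}
Up to taking sections, a linear induction with algebraic coefficients proves positivity exactly when the sequence is a generic solution of a recurrence with a dominant exponent. The simplicity of the dominant root assumed in~\cite{IS24} can thus be replaced by a weaker condition, while genericity for the minimal recurrences of the sections cannot be dispensed with.

Three questions are not settled here. We do not decide genericity, so Corollary~\ref{cor:algo} is only a partial decision procedure. We give no bound on the number of inequalities, and the construction makes no attempt to keep it small. Finally, in the presence of stretched exponentials, we do not characterize the sequences that have a certificate without radicals. Example~\ref{ex:Laguerre} shows that the answer involves the moduli of the coefficients of~$q$, and not only their real parts.

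\end{document}
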